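# Removing the error floor in robust policy optimization for discrete-time LQR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the discrete-time linear quadratic regulator (LQR) can be optimized from policy evaluations with persistent adversarial errors. The plant is controllable and unknown. The cost weights, one stabilizing gain and the error bounds are known. Each evaluation may carry an absolute error $\delta$, of any size, and a relative error $\eta<1$. Existing input-to-state stability results require small errors and reach only a neighborhood of the optimum. We show that the errors force neither limitation: there is a procedure that evaluates only stabilizing gains and converges exponentially to the exact optimal gain. The price is that some evaluated gains have large cost. If these costs are capped at a large level $h$, the minimax excess cost near any given plant is of order $(\delta/h^2+\eta/h)^2$. The proof rests on a rigidity theorem. In state dimension at least four, the set of stabilizing gains determines a controllable plant up to sign. In every dimension, so does the cost function known up to a constant factor. The constants depend on the plant, and the general procedure is not computationally efficient. For Q-function evaluations with $\eta=0$, we also give a least-squares variant of policy iteration whose floor can be made arbitrarily small.

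**Keywords** Policy optimization · Policy iteration (PI) · Adversarial errors · Stabilizing gains · Minimax lower bound

## 1 Introduction

Policy optimization improves a feedback law by repeatedly evaluating its performance. The LQR problem is the standard setting for analyzing such methods [1], and policy iteration (PI) [2, 3] is the classical method for solving it. Given exact evaluations and a stabilizing initial gain, PI generates stabilizing gains that converge to the optimal one.

Evaluations are rarely exact. Statistical errors can be reduced by collecting more data [4], but a persistent bias cannot be averaged away. Pang and Jiang [5] and Pang, Bian and Jiang [6] studied such errors through input-to-state stability (ISS). Cui and Jiang [7] gave a Lyapunov analysis on the sublevel sets of the cost, with explicit constants. Further results cover gradient methods [8], model errors [9] and explicit local error floors [10]. These guarantees share two features. The error size $\delta$ must lie below a threshold, and the iterates reach only a neighborhood of the optimum, with an excess cost of order $\delta^2$ in the sharpest bounds. Such floors are also familiar in convex optimization with inexact oracles [11].

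These results describe particular algorithms. They do not say whether the threshold and the floor are forced by the available information. Problem 1 of [7] asks whether the stability and convergence of PI survive evaluation errors. We ask the same question of all methods that use those evaluations.

The answer comes from the boundary of the set of stabilizing gains. At distance $s$ from a typical boundary point, the cost is of order $1/s$. An error $\delta+\eta h$ in a cost of size $h$ therefore misplaces the boundary by only about $\delta/h^2+\eta/h$. The difficulties are to approach the boundary without crossing it and to recover the optimal gain from its location.

Our contributions concern controllable discrete-time plants with known weights, known error bounds and a known stabilizing gain.

- Firstly, we prove that the set of stabilizing gains determines the plant up to sign, except in state dimensions two and three. In all dimensions, the cost function known up to a constant factor does so (Theorem 1).
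- Secondly, for every $\delta\ge0$ and $\eta<1$, we give a procedure that evaluates only stabilizing gains and converges exponentially to the exact optimum (Theorem 2). It uses one scalar from each evaluation.
- Thirdly, we show that the best possible excess cost under a large cost cap $h$ is of order $(\delta/h^2+\eta/h)^2$ (Theorems 2 and 3). A floor is thus unavoidable exactly when the cost of exploration is bounded.
- Finally, for the absolute matrix errors of [7], we give a variant that needs only line searches, least squares and PI, at a slower rate in $h$ (Theorem 4).

Several ingredients come from earlier work. Learning about a plant by raising a gain to the verge of instability goes back to Ziegler and Nichols [12]. The convex hull of the Schur polynomials was found by Fam and Meditch [13]. Cost-dependent step sizes that preserve stability appear in [1], and the sensitivity of the Lyapunov equation is studied in [14]. Choosing a model consistent with bounded errors is set-membership estimation [15]. To our knowledge, the rigidity theorem, the exact convergence and the minimax rate are new.

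Section 2 formulates the problem. Section 3 studies the set of stabilizing gains. Section 4 proves the upper and lower bounds, and Section 5 presents the least-squares variant. Section 6 contains two examples, and Section 7 concludes.

**Notations** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm and $\|\cdot\|_F$ the Frobenius norm. $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. In proofs, $C$ and $c$ are positive constants that may change from line to line.

## 2 Preliminaries and problem formulation

### 2.1 Policy iteration for discrete-time LQR

Consider $x_{k+1}=Ax_k+Bu_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$, and the cost $\sum_k x_k^{\mathrm T}Qx_k+u_k^{\mathrm T}Ru_k$, where $Q,R\succ0$. After scaling the cost, we assume $\Pi:=\mathrm{diag}(Q,R)\succeq I$. We call $\Theta=[A\ \ B]$ the *plant*. For the feedback $u=-Lx$, put

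$$F_L=\begin{bmatrix}I\\-L\end{bmatrix},\qquad A_L=\Theta F_L,\qquad Q_L=F_L^{\mathrm T}\Pi F_L\succeq I .$$

Let $\mathcal S(\Theta)$ be the set of gains for which $A_L$ is Schur. For $L\in\mathcal S(\Theta)$, the value matrix, the Q-function matrix and the cost are given by

$$V_L=Q_L+A_L^{\mathrm T}V_LA_L,\qquad G_L=\Pi+\Theta^{\mathrm T}V_L\Theta,\qquad J(L)=\mathrm{Tr}\,V_L. \tag{1}$$

The matrix $G_L$ is the one displayed in [7, Eq. (6)]. We set $J=\infty$ outside $\mathcal S(\Theta)$, write $\mathcal L_h=\{L:J(L)\le h\}\cap\mathcal S(\Theta)$, and indicate the plant by a subscript when necessary. Since $V_L=F_L^{\mathrm T}G_LF_L$,

$$J(L)\le\|F_L\|_F^2\|G_L\|,\qquad \|G_L\|\le\|\Pi\|+\|\Theta\|^2J(L). \tag{2}$$

Replacing $\Theta$ by $-\Theta$ changes none of $\mathcal S$, $V_L$, $G_L$ and the optimal gain $L^*$. We will repeatedly use the following form of Lyapunov's theorem: for $V\succeq0$ and $a_1>0$,

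$$a_1Q_L\preceq V-A_L^{\mathrm T}VA_L\preceq a_2Q_L\ \Longrightarrow\ L\in\mathcal S(\Theta),\quad a_1V_L\preceq V\preceq a_2V_L. \tag{3}$$

**Procedure 1** (Exact PI)

1. *Policy evaluation: compute $G_{L_i}$, with lower blocks $G_{ux}$ and $G_{uu}$.*
2. *Policy improvement: set $L_{i+1}=\Psi(L_i):=G_{uu}^{-1}G_{ux}$.*

From any stabilizing gain, the iterates are stabilizing and converge to $L^*$ [3]. The next lemma collects standard facts.

**Lemma 1** *Suppose that $\mathcal S(\Theta)$ is nonempty.*

1. *$\mathcal S(\Theta)$ is open and connected, and $V_L$ is analytic in $(\Theta,L)$ where it is defined.*
2. *If $(\Theta_\nu,L_\nu)\to(\Theta,L)$ and $J_{\Theta_\nu}(L_\nu)$ is bounded, then $L\in\mathcal S(\Theta)$.*
3. *$J(L)-J(L^*)\ge\|L-L^*\|_F^2$ for all $L$. Near $L^*$, $J(L)-J(L^*)\le C\|L-L^*\|_F^2$, locally uniformly in $\Theta$.*
4. *The derivative of $\Psi$ vanishes at $L^*$, and $L^*$ is analytic in $\Theta$.*

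**Proof** Openness and analyticity are clear. By convexity, $F_{L'}^{\mathrm T}G_LF_{L'}\preceq V_L$ on the segment from $L$ to $\Psi(L)$, so this segment is stabilizing by (3). Hence PI joins every stabilizing gain to a ball around $L^*$. For item 2, apply (3) to a limit point of the value matrices. Item 3 follows from

$$V_L-V_{L^*}=\sum_{j\ge0}(A_L^j)^{\mathrm T}(L-L^*)^{\mathrm T}(R+B^{\mathrm T}V_{L^*}B)(L-L^*)A_L^j .$$

This identity also shows that $V_L$, and hence $\Psi$, is stationary at $L^*$. The implicit function theorem applied to $L=\Psi(L)$ completes item 4. □

### 2.2 Problem formulation

The learner knows $Q$, $R$, a gain $L_0\in\mathcal S(\Theta)$, and numbers $\delta\ge0$ and $0\le\eta<1$. It may evaluate stabilizing gains, in one of two models.

- **Matrix evaluation.** It receives $\hat G\in\mathbb S^{n+m}$ with $\|\hat G-G_L\|\le\delta+\eta\|G_L\|$.
- **Cost evaluation.** It receives $\hat J$ with $|\hat J-J(L)|\le\delta+\eta J(L)$. In this model it also knows a bound $\beta\ge\|\Theta\|$.

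The errors are otherwise arbitrary and may depend on the whole history. Matrix evaluation with $\eta=0$ is the error model of [7, Procedure 3].

**Problem 1** *How small can the excess cost $J(\hat L)-J(L^*)$ of a returned gain $\hat L$ be made, if every evaluated gain must lie in $\mathcal L_h$? Can it tend to zero when $h=\infty$?*

We treat both models together. In the first, put $g(L)=\|G_L\|$ and $\hat g=\|\hat G\|$. In the second, put $g=J$ and $\hat g=\hat J$. Then $g\ge1$ and

$$|\hat g-g(L)|\le\delta+\eta\, g(L). \tag{4}$$

By (2), $g\asymp J$ on bounded sets of plants and stabilizing gains.

## 3 Rigidity of the set of stabilizing gains

In this section, we show that the set of stabilizing gains determines the plant, first globally and then to first order.

### 3.1 Global rigidity

Let $\mathcal P$ be the affine space of real monic polynomials of degree $n$, and let $\mathcal D\subset\mathcal P$ be the set of Schur polynomials. Its closure $\bar{\mathcal D}$ consists of the polynomials with all roots in the closed unit disc. Define

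$$P_j(z)=(z-1)^j(z+1)^{n-j}\quad(0\le j\le n),\qquad \mathcal I(p)=\int_0^{2\pi}|p(e^{\mathrm i\theta})|^{-2}\,\mathrm d\theta .$$

The reflection $(\rho p)(z)=(-1)^np(-z)$ preserves $\mathcal D$ and $\mathcal I$, and maps $P_j$ to $P_{n-j}$.

**Lemma 2** [13] *The convex hull of $\bar{\mathcal D}$ is the simplex with vertices $P_0,\dots,P_n$.*

**Proof** The $P_j$ are linearly independent and lie in $\bar{\mathcal D}$. Each real linear factor of $p\in\bar{\mathcal D}$ is a convex combination of $z-1$ and $z+1$. Each irreducible quadratic factor is a convex combination of $(z-1)^2$, $z^2-1$ and $(z+1)^2$. Multiplying out gives the claim. □

**Lemma 3** *Let $T$ be an affine bijection of $\mathcal P$ with $T(\mathcal D)=\mathcal D$. Suppose that $n\notin\{2,3\}$, or that $\mathcal I(Tp)\asymp\mathcal I(p)$ on $\mathcal D$. Then $T$ is the identity or $\rho$.*

**Proof** By Lemma 2, $TP_j=P_{\pi(j)}$ for a permutation $\pi$, which determines $T$. The case $n=1$ is immediate.

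For $j<k$ and $d=k-j$,

$$P_j+P_k=(z-1)^j(z+1)^{n-k}\big[(z+1)^d+(z-1)^d\big].$$

With $\zeta=(z-1)/(z+1)$, the roots of the bracket are given by $\zeta^d=-1$, and $|z|\le1$ corresponds to $\mathrm{Re}\,\zeta\le0$. Thus $(P_j+P_k)/2\in\bar{\mathcal D}$ if and only if $d\le2$. So $\pi$ is an automorphism of the graph on $\{0,\dots,n\}$ that joins indices at distance one or two. For $n\ge3$, only $0$ and $n$ have degree two. After composing $T$ with $\rho$ if necessary, we then have $\pi(0)=0$.

Let $n\ge4$. The neighbors $1$ and $2$ of $0$ have degrees three and four, so both are fixed. For $2\le j<n$, the common neighbors of $j-1$ and $j$ are $j-2$ and $j+1$. By induction, $\pi$ is the identity.

For $n=2,3$, call $q\in\partial\mathcal D$ *degenerate* if it has a multiple root $\lambda$ on the unit circle. If $p$ is within $O(\tau)$ of such a $q$, then $|p(z)|\le C(\tau+|z-\lambda|^2)$ on the circle. Integrating over $|z-\lambda|\le\sqrt\tau$ gives $\mathcal I(p)\ge c\tau^{-3/2}$. If instead $q\in\partial\mathcal D$ is not degenerate, then $p_\tau(z)=(1-\tau)^nq(z/(1-\tau))\in\mathcal D$ is within $O(\tau)$ of $q$, and $\mathcal I(p_\tau)=O(1/\tau)$. Hence $T$ cannot map a nondegenerate point to a degenerate one.

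For $n=2$, the only nondegenerate vertex is $P_1$, so $\pi(1)=1$. For $n=3$, we have $\pi(0)=0$ and $\pi(3)=3$. The point $(P_0+P_2)/2=(z+1)(z^2+1)$ is nondegenerate, whereas $(P_0+P_1)/2=z(z+1)^2$ is degenerate. Therefore $\pi(2)=2$. □

To treat several inputs, we restrict the gain to a *slice* $\{L_1+by^{\mathrm T}:y\in\mathbb R^n\}$, where $L_1\in\mathcal S(\Theta)$ and $b\in\mathbb R^m$. Put $A_1=A-BL_1$ and $b_1=Bb$. The closed-loop characteristic polynomial on the slice is

$$p_y(z)=p_0(z)\Big(1+\sum_{j\ge0}y^{\mathrm T}A_1^jb_1\,z^{-j-1}\Big). \tag{5}$$

The affine map $y\mapsto p_y$ is a bijection onto $\mathcal P$ exactly when $(A_1,b_1)$ is controllable. We then call the slice controllable.

Heymann's lemma [16] states that if $(A,B)$ is controllable and $Bb\neq0$, then $(A-BL,Bb)$ is controllable for some $L$. Controllability is the nonvanishing of a polynomial in $(L,b)$. For a controllable plant, the pairs $(L_1,b)$ that give controllable slices are therefore open and dense in $\mathcal S(\Theta)\times\mathbb R^m$.

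**Lemma 4** *On a controllable slice, $J(L_1+by^{\mathrm T})\asymp\mathcal I(p_y)$ for $p_y\in\mathcal D$.*

**Proof** The gains $L$ in question form a bounded set. By Parseval's identity,

$$J(L)\asymp\int_0^{2\pi}\frac{\|\mathrm{adj}(e^{\mathrm i\theta}I-A_L)\|_F^2}{|p_y(e^{\mathrm i\theta})|^2}\,\mathrm d\theta .$$

The numerator is bounded above. It is also bounded below, because $\mathrm{adj}(zI-A_L)b_1=p_0(z)(zI-A_1)^{-1}b_1$ is independent of $y$ and does not vanish on the circle. □

We can now state the rigidity theorem.

**Theorem 1** *Let $\Theta$ be controllable, and let $\Theta'$ be any plant of the same dimensions with $\mathcal S(\Theta')=\mathcal S(\Theta)$. Suppose that $n\notin\{2,3\}$, or that $J_{\Theta'}\asymp J_\Theta$ on every bounded subset of $\mathcal S(\Theta)$. Then $\Theta'=\pm\Theta$.*

**Proof** Fix a slice that is controllable for $\Theta$, and let $p'_y$ be the characteristic polynomial for $\Theta'$. The set $\{y:p'_y\in\mathcal D\}=\{y:p_y\in\mathcal D\}$ is nonempty and bounded, so it contains no line. Hence $y\mapsto p'_y$ is injective, and the slice is controllable for $\Theta'$.

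By Lemmas 3 and 4, the map $p_y\mapsto p'_y$ is the identity or $\rho$. Changing the sign of $\Theta'$ replaces $p'_y$ by $\rho p'_y$. Thus, for some sign $\sigma$, the plants $\sigma\Theta'$ and $\Theta$ have the same polynomials on the slice. By (5), they have the same vectors $A_1^jb_1$ for all $j$. These vectors span $\mathbb R^n$, so

$$\sigma B'b=Bb,\qquad \sigma(A'-B'L_1)=A-BL_1 .$$

For each $\sigma$, these are affine conditions on $(L_1,b)$. Two proper affine subspaces cannot cover a nonempty open set. Hence the conditions hold identically for one sign, which gives $\sigma\Theta'=\Theta$. □

**Remark 1** The exceptional dimensions are genuine for $m=1$. For $n=2$, $\mathcal D$ is a triangle and has six affine symmetries. For $n=3$, a polynomial $\sum c_jP_j\in\mathcal P$ is Schur if and only if all $c_j>0$ and $c_1c_2>c_0c_3$. This condition allows $c_1$ and $c_2$ to be exchanged.

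### 3.2 Infinitesimal rigidity

Suppose that $A_{\bar L}$ has on the unit circle exactly one simple real eigenvalue or one simple nonreal conjugate pair, and that its other eigenvalues are inside the circle. Let $\lambda$ denote the analytic continuation of this eigenvalue to nearby plants and gains, and put $s=1-|\lambda|^2$. Near $(\Theta,\bar L)$, stability is equivalent to $s>0$. We call $\bar L$ *regular* if, in addition, $\nabla_Ls(\Theta,\bar L)\ne0$.

**Lemma 5** *Let $\bar L$ be regular. Near $(\Theta,\bar L)$, wherever $s>0$,*

$$V_L=W/s,\qquad g=\omega/s,$$

*where $W$ is analytic, and $\omega$ is Lipschitz and bounded below by a positive constant. If $\lambda$ is real with left eigenvector $w$, then $W(\Theta,\bar L)$ is a positive multiple of $ww^{\mathrm T}$.*

**Proof** Split $A_L$ by its spectral projectors, which are analytic, and let $E$ be the projector of $\lambda$. In the series $\sum_j(A_L^j)^{\mathrm T}Q_LA_L^j$, the only singular term is $E^*Q_LE/s$, together with its conjugate when $\lambda$ is nonreal. The cross terms between $\lambda$ and $\bar\lambda$ have denominators $1-\lambda^2\ne0$ and its conjugate. All other terms converge geometrically. Thus $W=sV_L$ is analytic, and $W(\Theta,\bar L)$ is positive semidefinite, nonzero, and of the stated form for real $\lambda$.

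According to the evaluation model, $\omega=\mathrm{Tr}\,W$ or $\omega=\|s\Pi+\Theta^{\mathrm T}W\Theta\|$. The latter is also positive at $(\Theta,\bar L)$, because (1) gives $F_{\bar L}^{\mathrm T}\Theta^{\mathrm T}W\Theta F_{\bar L}=W$ there. □

**Lemma 6** *If $\Theta$ is controllable, then the gradients $\nabla_\Theta s(\Theta,\bar L)$ at the regular gains $\bar L$ span $\mathbb R^{n\times(n+m)}$.*

**Proof** Let $\dot\Theta$ be orthogonal to all these gradients, and fix a controllable slice. The derivative $\dot p_y$ of $p_y$ in the direction $\dot\Theta$ is affine in $y$. Hence $X(p_y)=\dot p_y$ defines an affine vector field on $\mathcal P$.

Let $\mathcal R\subset\partial\mathcal D$ consist of the polynomials with exactly one simple real root or one simple nonreal pair on the circle. Near $\mathcal R$, $s$ is an analytic function of the polynomial. Its gradient is nonzero, as one sees by scaling the roots. So $\mathcal R$ is a smooth hypersurface, and its points correspond to regular gains. By the choice of $\dot\Theta$, the field $X$ is tangent to $\mathcal R$.

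Every polynomial in $\partial\mathcal D\setminus\mathcal R$ is divisible by a product of two factors of the form $z\pm1$ or $z^2-2\tau z+1$. This set is therefore covered by finitely many smooth images of $\mathbb R^{n-2}$, and is empty if $n=1$. The trajectories of $X$ through it fill a null set.

A trajectory that starts in $\mathcal D$ outside this null set never reaches $\partial\mathcal D$, in either time direction. Indeed, its first contact would be in $\mathcal R$. Tangency and uniqueness of solutions would then place it in $\mathcal R$ shortly before that contact.

By density, the flow of $X$ maps $\bar{\mathcal D}$ onto itself. The flow is affine, so it permutes the vertices in Lemma 2, and by continuity it fixes them. Thus $X=0$. By (5), every vector $A_1^jb_1$ has derivative zero, which gives $\dot Bb=0$ and $\dot A-\dot BL_1=0$. This holds for an open set of pairs $(L_1,b)$, so $\dot\Theta=0$. □

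## 4 Policy optimization without an error floor

### 4.1 Algorithm development

Call a plant *consistent* if all evaluated gains stabilize it and (4) holds with its own function $g$ at every evaluation. In the cost model, we also require its norm to be at most $\beta$. The true plant is always consistent.

Fix $\bar\delta\ge\delta$ and $\bar\eta\in[\eta,1)$, which are used only in the analysis. From a response $\hat g$, the learner computes $\bar g=(\hat g+\delta)/(1-\eta)$. For every consistent plant, (4) and $g\ge1$ give

$$g(L)\le\bar g\le\kappa\,g(L),\qquad \kappa=\frac{2+2\bar\delta}{1-\bar\eta}. \tag{6}$$

By (2), the learner thus obtains bounds $\gamma\ge\|G_L\|$ and $\bar J\ge J(L)$. In the matrix model, $\gamma=\bar g$ and $\bar J=\|F_L\|_F^2\bar g$. In the cost model, $\gamma=\|\Pi\|+\beta^2\bar g$ and $\bar J=\bar g$. On bounded sets of gains, both bounds are at most $Cg(L)$.

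The next lemma shows that even a very crude response certifies a safe step.

**Lemma 7** *Let $L\in\mathcal S(\Theta)$ and $\|G_L\|\le\gamma$. If $\|L'-L\|_F\le r:=1/(8\gamma\|F_L\|)$, then $L'\in\mathcal S(\Theta)$ and $J(L')\le2J(L)$.*

**Proof** The matrix $Y=F_{L'}^{\mathrm T}G_LF_{L'}-V_L$ has norm at most $2\gamma\|F_L\|r+\gamma r^2<1/2$. Since $V_L-A_{L'}^{\mathrm T}V_LA_{L'}=Q_{L'}-Y$ and $Q_{L'}\succeq I$, we can apply (3) with $a_1=1/2$ and $a_2=3/2$. □

A *path* is a polygonal curve $\Gamma$ that starts at $L_0$ and is parametrized by arc length in the Frobenius norm. The gain $L_0$ is evaluated once at the outset.

**Procedure 2** (One step along a path, with cap $h$)

1. *Let $L=\Gamma(t)$ be the last gain evaluated along $\Gamma$. If $2\bar J>h$ at $L$, or if the path has ended, do nothing.*
2. *Otherwise advance $t$ by the radius $r$ of Lemma 7, stopping at the end of the path if it comes first, and evaluate the new gain.*

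If $L_0\in\mathcal L_h$, Lemma 7 shows that every point traversed in this way lies in $\mathcal L_h$.

Enumerate as $\Gamma_1,\Gamma_2,\dots$ all finite paths whose vertices after $L_0$ have rational entries.

**Procedure 3** (Policy optimization by boundary exploration) *In round $k=1,2,\dots$:*

1. *Exploration: take one step along $\Gamma_j$, where $2^{j-1}$ is the largest power of two dividing $k$.*
2. *Estimation: choose any consistent plant.*
3. *Optimization: return its optimal gain $\hat L_k$, which is the limit of Procedure 1 on that model from $L_0$.*

Each round uses at most one evaluation. During the first $k$ rounds, $\Gamma_j$ receives at least $\lfloor k/2^j\rfloor$ steps. The estimation step is a semialgebraic feasibility problem.

### 4.2 Robustness analysis

The constants in this subsection depend on the error bounds only through $\bar\delta$ and $\bar\eta$. We first show that a transversal path approaches the boundary exponentially fast.

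**Lemma 8** *Suppose that $\Gamma$ stays in $\mathcal S(\Theta)$ until it meets a regular gain $\bar L$ in the interior of one of its segments, and that $s(\Theta,\Gamma(t))$ has negative derivative there. Let $O$ be a neighborhood of $\bar L$. There are $C,c>0$ with the following property for every true plant $\Theta_1$ sufficiently close to $\Theta$. If $h,M\ge C$, the last gain $L$ evaluated in $M$ steps along $\Gamma$ lies in $O$, and*

$$0<s(\Theta_1,L)\le C\max\{1/h,\,e^{-cM}\}.$$

**Proof** Choose a short piece $\Gamma([t_1,t_2])\subset O$ around $\bar L$ on which Lemma 5 applies. For all $\Theta_1$ near $\Theta$, the function $s(\Theta_1,\Gamma(t))$ passes from positive to negative values on this piece, with derivative at most $-c$. Moreover, $\Gamma([0,t_1])$ is stabilizing with uniformly bounded cost.

For large $h$, the procedure therefore passes $t_1$ in a bounded number of steps. By Lemma 7, it never reaches the zero of $s$. Beyond $t_1$, Lemma 5 and (6) give $\gamma,\bar J\le C/s$. Each step then has length at least $cs$ and reduces $s$ by a fixed fraction. The cap halts the procedure only when $s\le C/h$. □

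Next, we show that the exploration eventually excludes all distant plants.

**Lemma 9** *Let $\Theta$ be controllable, $L_0\in\mathcal S(\Theta)$, and $U$ an open neighborhood of $\Theta$. If the true plant is sufficiently close to $\Theta$, and $k$ and $h$ are sufficiently large, then every plant consistent after round $k$ lies in $U\cup(-U)$. The thresholds do not depend on the errors.*

**Proof** Otherwise there are runs with true plants $\Theta_\nu\to\Theta$, with $k_\nu,h_\nu\to\infty$, and with consistent plants $\Theta'_\nu\notin U\cup(-U)$. The $\Theta'_\nu$ are bounded. In the cost model this is part of consistency. In the matrix model, $V_{L_0}\succeq I$ and (6) give $\|\Theta'_\nu\|^2\le g_{\Theta'_\nu}(L_0)\le\kappa g_{\Theta_\nu}(L_0)$. Passing to a subsequence, $\Theta'_\nu\to\Theta'\ne\pm\Theta$.

Let $L\in\mathcal S(\Theta)$ have rational entries. Since $\mathcal S(\Theta)$ is open and connected, some $\Gamma_j$ lies in $\mathcal S(\Theta)$ and ends at $L$. For large $\nu$, the cap is inactive along this path and the radii $r$ are bounded below. Hence $L$ is evaluated in run $\nu$. By (6), $g_{\Theta'_\nu}(L)$ and $g_{\Theta_\nu}(L)$ agree within a factor $\kappa$. Lemma 1 then gives

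$$L\in\mathcal S(\Theta'),\qquad \kappa^{-1}g_\Theta(L)\le g_{\Theta'}(L)\le\kappa g_\Theta(L). \tag{7}$$

By density and Lemma 1 again, (7) holds for every $L\in\mathcal S(\Theta)$.

The function $g_\Theta$ tends to infinity at every boundary point of $\mathcal S(\Theta)$, by item 2 of Lemma 1. By (7), no such point belongs to $\mathcal S(\Theta')$. Since $\mathcal S(\Theta')$ is connected, the two sets are equal. Theorem 1 now gives $\Theta'=\pm\Theta$, a contradiction. □

These lemmas lead to the main result.

**Theorem 2** *Let $\mathcal K$ be a compact set of controllable plants, each stabilized by $L_0$ and, in the cost model, of norm at most $\beta$. Let $\bar\delta\ge0$ and $0\le\bar\eta<1$. There are $C,c>0$ such that the following holds for every true plant in $\mathcal K$, all $\delta\le\bar\delta$ and $\eta\le\bar\eta$, all admissible errors, and every cap $h\in[C,\infty]$.*

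1. *Every gain evaluated by Procedure 3 is stabilizing and has cost at most $h$.*
2. *For every $k\ge C$, the gain $\hat L_k$ is stabilizing and*

$$J(\hat L_k)-J(L^*)\le C\Big(\frac{\delta}{H^2}+\frac{\eta}{H}\Big)^2,\qquad H=\min\{h,e^{ck}\}. \tag{8}$$

*In particular, if $h=\infty$, then $\hat L_k\to L^*$ exponentially. The procedure does not use $\mathcal K$.*

**Proof** Item 1 follows from Lemma 7 once $h\ge J(L_0)$. For item 2, compactness allows us to consider only true plants $\Theta_1$ near a fixed $\Theta\in\mathcal K$.

By Lemma 6, there are regular gains $\bar L_1,\dots,\bar L_d$, with $d=n(n+m)$, whose gradients $\nabla_\Theta s_i$ form a basis. Choose small open balls $U$ around $\Theta$ and $O_i$ around $\bar L_i$ on which Lemma 5 applies. By the mean value theorem and continuity of the gradients, we can choose them so that

$$\|\Theta_2-\Theta_1\|\le C\max_i|s_i(\Theta_2,L_i)-s_i(\Theta_1,L_i)| \tag{9}$$

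for all $\Theta_1,\Theta_2\in U$ and $L_i\in O_i$.

Each $O_i$ contains a segment with rational endpoints along which $s_i(\Theta,\cdot)$ has negative derivative and changes sign. Join $L_0$ to its first endpoint by a rational path in $\mathcal S(\Theta)$. This produces $d$ paths of the enumeration that satisfy Lemma 8. Each receives a number of steps proportional to $k$. For large $h$ and $k$, the last gain $L_i$ evaluated on the $i$th path thus lies in $O_i$, and $g_{\Theta_1}(L_i)\ge cH$.

Let $\Theta_2$ be the plant chosen in round $k$. By Lemma 9, after a change of sign we may assume $\Theta_2\in U$. Fix $i$, and let $g^{(1)},g^{(2)},\omega^{(1)},\omega^{(2)}$ denote the values at $L_i$ for the two plants. Both plants are consistent, so

$$|g^{(2)}-g^{(1)}|\le2\delta+\eta(g^{(1)}+g^{(2)}),\qquad g^{(2)}\ge g^{(1)}/\kappa\ge cH .$$

Since $s_i=\omega/g$ and $\omega$ is Lipschitz,

$$\begin{aligned}
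|s_i(\Theta_2,L_i)-s_i(\Theta_1,L_i)|
&\le\omega^{(2)}\frac{|g^{(2)}-g^{(1)}|}{g^{(1)}g^{(2)}}+\frac{|\omega^{(2)}-\omega^{(1)}|}{g^{(1)}}\\
&\le C\Big(\frac\delta{H^2}+\frac\eta H+\frac{\|\Theta_2-\Theta_1\|}{H}\Big).
\end{aligned}$$

Insert this into (9). For large $H$ the last term can be absorbed, and we obtain $\|\Theta_2-\Theta_1\|\le C(\delta/H^2+\eta/H)$. Items 3 and 4 of Lemma 1 give (8). □

### 4.3 Optimality of the rate

We now show that no method improves the dependence on $h$ in (8), even if it uses the whole matrix $\hat G$ and arbitrarily many evaluations. Primes denote quantities of the plant $\Theta'$.

**Lemma 10** *Let $L\in\mathcal L_h(\Theta)$ and $\|\Theta'-\Theta\|\le\varepsilon\le1/(6h)$. Then $L\in\mathcal S(\Theta')$, and*

$$|J'(L)-J(L)|\le6h\varepsilon J(L),\qquad\|G'_L-G_L\|\le12h\varepsilon\|G_L\| .$$

**Proof** Write $V=V_L$ and $z=F_Lx$. Since $|x|^2\le|z|^2\le x^{\mathrm T}Q_Lx$ and $\|V\|\le h$,

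$$|V^{1/2}\Theta z|^2\le h\,x^{\mathrm T}Q_Lx,\qquad|V^{1/2}(\Theta'-\Theta)z|^2\le h\varepsilon^2x^{\mathrm T}Q_Lx .$$

Thus $V-A_L'^{\mathrm T}VA'_L$ lies between $(1-\mu)Q_L$ and $(1+\mu)Q_L$, where $\mu=3h\varepsilon\le1/2$. By (3), $L$ stabilizes $\Theta'$ and $-2\mu V\preceq V'_L-V\preceq2\mu V$. This proves the bound on $J$.

Next, $\|V^{1/2}\Theta\|^2\le\|G_L\|$ and $\|V^{1/2}(\Theta'-\Theta)\|\le h\varepsilon\|G_L\|^{1/2}$. Hence $\|\Theta'^{\mathrm T}V\Theta'-\Theta^{\mathrm T}V\Theta\|\le\mu\|G_L\|$. It follows that $\|\Theta'^{\mathrm T}(V'_L-V)\Theta'\|\le2\mu\cdot\frac32\|G_L\|$. Adding the last two bounds proves the claim. □

**Theorem 3** *Let $\Theta$ be controllable, $L_0\in\mathcal S(\Theta)$, $\bar\delta\ge0$ and, in the cost model, $\beta>\|\Theta\|$. There are $C,c>0$ such that, for all $\delta\le\bar\delta$, $\eta<1$ and finite $h\ge C$, there is a controllable plant $\Theta'$, stabilized by $L_0$ and with $\|\Theta'-\Theta\|\le\delta/h^2+\eta/h$, that has the following property.*

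*Every method that evaluates only gains in $\mathcal L_h(\Theta)$ when run on $\Theta$ has excess cost at least*

$$c\,(\delta/h^2+\eta/h)^2$$

*on $\Theta$ or on $\Theta'$, for some admissible errors. For a randomized method, this holds with probability at least $1/2$.*

**Proof** We first find a direction $\dot\Theta$ of norm one in which $L^*$ has nonzero derivative. The optimal gain is a zero of $RL-B^{\mathrm T}V_LA_L$. It suffices to make the derivative of this expression with respect to the plant nonzero at $L=L^*$.

- If $A_{L^*}\ne0$, take $\dot\Theta=[\dot BL^*\ \ \dot B]$. Then $A_{L^*}$ and $V_{L^*}$ are unchanged, and the derivative is $-\dot B^{\mathrm T}V_{L^*}A_{L^*}$.
- If $A_{L^*}=0$, take $\dot\Theta=[\dot A\ \ 0]$. Then $V_{L^*}$ is unchanged to first order, and the derivative is $-B^{\mathrm T}V_{L^*}\dot A$.

In either case a suitable choice makes it nonzero.

Put $c_0=\|\Pi\|+\|\Theta\|^2$, $\varepsilon=(\delta/h^2+\eta/h)/(48c_0)$ and $\Theta'=\Theta+\varepsilon\dot\Theta$. For large $h$, we have $12h\varepsilon\le1/2$, the plant $\Theta'$ is admissible and controllable, and the two optimal gains are at least $c\varepsilon$ apart.

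Let $L\in\mathcal L_h(\Theta)$. Then $\|G_L\|\le c_0h$, and Lemma 10 gives $\|G_L\|\le2\|G'_L\|$ and

$$\|G'_L-G_L\|\le\frac{(\delta/h+\eta)\|G_L\|}{4c_0}\le\delta+\eta\|G'_L\| .$$

In the same way, $|J'(L)-J(L)|\le\delta+\eta J'(L)$. The exact evaluations of $\Theta$ are therefore admissible responses for both plants. With these responses the method returns the same gain on both. That gain is at least $c\varepsilon/2$ away from one of the optimal gains, and item 3 of Lemma 1 applies. For a randomized method, the argument applies to each realization, so the two failure probabilities sum to at least one. □

Taking $\mathcal K$ to be a small closed ball in Theorem 2 answers Problem 1.

**Corollary 1** *On a sufficiently small ball around a plant as in Theorem 3, and for all large $h$, the minimax excess cost among methods that respect the cap $h$ is $\asymp(\delta/h^2+\eta/h)^2$. The constants are uniform for $\delta\le\bar\delta$ and $\eta\le\bar\eta<1$.*

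**Remark 2** The condition $\eta<1$ cannot be relaxed, since for $\eta\ge1$ the response zero is always admissible. Errors caused by evaluating gains on a fixed wrong model, as in [7, Procedure 6], are also outside the error model. They can grow quadratically with the cost, and they cannot be removed, because the responses are then exact for another plant.

## 5 Calibrated policy iteration

Procedure 3 establishes what is possible, but its search and estimation steps are expensive. For matrix evaluation with $\eta=0$, both can be replaced by elementary operations.

### 5.1 Algorithm development

As observed in [7, Sect. 4.1], PI uses the plant only through the linear map $\mathcal T(V)=\Theta^{\mathrm T}V\Theta$. We fit this map to evaluations of high cost, for which the error is relatively small. Let $D_1,D_2,\dots$ be dense in the Frobenius unit sphere of $\mathbb R^{m\times n}$. Independent uniform directions have this property almost surely.

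**Procedure 4** (Calibrated PI)

1. *For $j=1,\dots,N$, take $M$ steps of Procedure 2 along the ray $L_0+tD_j$, $t\ge0$. Let $F_j$ and $\hat G_j$ belong to the last evaluated gain, and put $\hat V_j=F_j^{\mathrm T}\hat G_jF_j$.*
2. *Choose a linear map $\hat{\mathcal T}:\mathbb S^n\to\mathbb S^{n+m}$ that minimizes*
$$\sum_{j=1}^N\|F_j\|^{-4}\,\|\hat G_j-\Pi-\hat{\mathcal T}(\hat V_j)\|_F^2 .$$
3. *Run Procedure 1 from $L_0$, evaluating each gain $L$ by solving $V=F_L^{\mathrm T}(\Pi+\hat{\mathcal T}(V))F_L$ and using $\Pi+\hat{\mathcal T}(V)$ in place of $G_L$.*

### 5.2 Robustness analysis

The following lemma shows that rays provide enough information.

**Lemma 11** *Let $B\ne0$ and $L_0\in\mathcal S(\Theta)$. Among the rays $L_0+tD_j$, there are $n(n+1)/2$ that satisfy the hypothesis of Lemma 8 and whose matrices $W(\Theta,\bar L)$ form a basis of $\mathbb S^n$.*

**Proof** Choose $b$ with $Bb\ne0$, and put $A_0=A-BL_0$ and $\phi_y(z)=y^{\mathrm T}(zI-A_0)^{-1}Bb$. The closed-loop eigenvalues of $L_0+tby^{\mathrm T}$ in $|z|\ge1$ are the zeros of $1+t\phi_y$. Let $q$ be the minimal polynomial of the vector $Bb$ under $A_0$, of degree $d\ge1$. As $y$ varies, $1+\phi_y$ ranges over all $p/q$ with $p$ monic of degree $d$.

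The map $p\mapsto\mathrm{Re}(p\bar q)$ takes real polynomials of degree at most $d$ to cosine polynomials of degree at most $d$. It is injective: $p/q$ is analytic in $|z|\ge1$, including infinity, so it is zero if its real part vanishes on the circle. The map is therefore onto, and some $p$ satisfies $\mathrm{Re}(p\bar q)=|z-1|^2$ on the circle.

By the maximum principle, $p/q$ has positive real part in $|z|\ge1$, including infinity, except at $z=1$. It vanishes at $z=1$, and this zero is simple by Hopf's lemma. After a positive scaling, $p/q=1+\phi_y$ for some $y$.

The ray $L_0+tby^{\mathrm T}$ is thus stabilizing for $t<1$. At $t=1$, its only eigenvalue on the circle is the simple eigenvalue $1$, and $\mathrm d\lambda/\mathrm dt=1/\phi_y'(1)\ne0$. Rays in all nearby directions also leave $\mathcal S(\Theta)$ transversally through a simple eigenvalue $1$, and their exit gains depend continuously on the direction.

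For the direction $b\tilde y^{\mathrm T}$ with $\tilde y$ near $y$, the left eigenvector at the exit is $w^{\mathrm T}=\tilde y^{\mathrm T}(I-A_0)^{-1}$. These vectors fill an open set, so the matrices $ww^{\mathrm T}$ span $\mathbb S^n$. Select a basis among them. Lemma 5, continuity and the density of the $D_j$ complete the proof. □

**Theorem 4** *Consider matrix evaluation with $\eta=0$ and any $\delta\ge0$. Let $B\ne0$ and $L_0\in\mathcal S(\Theta)$; controllability is not required. There is $N_0$ such that, for each $N\ge N_0$, there are $C,c>0$ with the following property. If $h,M\ge C$, Procedure 4 uses at most $NM+1$ evaluations, all in $\mathcal L_h$. Its PI iterates $L_i$ are stabilizing, and*

$$\limsup_{i\to\infty}\big(J(L_i)-J(L^*)\big)\le\frac{C\delta^2}{H^2},\qquad H=\min\{h,e^{cM}\}.$$

**Proof** The claim on the evaluations follows from Lemma 7. Take $N_0$ large enough to include the rays of Lemma 11.

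If $\Delta_j$ is the error in $\hat G_j$, the residual of the true map is $\Delta_j-\mathcal T(F_j^{\mathrm T}\Delta_jF_j)$. Its norm is at most $C\delta\|F_j\|^2$. Since $\hat{\mathcal T}$ is a minimizer,

$$\|(\hat{\mathcal T}-\mathcal T)(\hat V_j)\|_F\le C\delta\|F_j\|^2\qquad(j\le N).$$

On the rays of Lemma 11, $F_j$ is bounded, and Lemma 8 gives $s_j\le C/H$ at the last evaluated gain. For large $H$, the matrices $s_j\hat V_j=W+O(\delta s_j)$ are close to a fixed basis of $\mathbb S^n$. Multiplying the last display by $s_j$ yields

$$\epsilon:=\|\hat{\mathcal T}-\mathcal T\|\le C\delta/H .$$

On each compact subset of $\mathcal S(\Theta)$, the update in step 3 is well defined for small $\epsilon$ and differs from $\Psi$ by $O(\epsilon)$. By Lemma 1, $\Psi$ at least halves the distance to $L^*$ on a small ball around $L^*$. Exact PI enters the interior of this ball after finitely many steps. For small $\epsilon$, the perturbed iteration does so too, without leaving $\mathcal S(\Theta)$. From then on,

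$$\|L_{i+1}-L^*\|_F\le\tfrac12\|L_i-L^*\|_F+C\epsilon .$$

Item 3 of Lemma 1 completes the proof. □

## 6 Illustrative examples

**Example 1** For a scalar plant $x_{k+1}=ax_k+bu_k$ with $b>0$, the stabilizing gains form the interval with endpoints $l_\pm=(a\pm1)/b$, and

$$J(l)=\frac{Q+Rl^2}{b^2(l-l_-)(l_+-l)},\qquad b=\frac2{l_+-l_-},\qquad a=\frac{l_++l_-}{l_+-l_-}.$$

Suppose that the reported cost is correct only within a factor of one thousand. The reports still diverge exactly at $l_\pm$. Two sweeps of Procedure 2 therefore converge to these endpoints, which determine $a$, $b$ and the optimal gain.

**Example 2** Theorems 1 and 2 do not extend to continuous time. Consider $\dot x_1=ax_2$, $\dot x_2=u$, with $a>0$, $Q=I$ and $R=1$. For every $a$, the gain $K=[k_1\ \ k_2]$ is stabilizing exactly when $k_1,k_2>0$. Its value matrix has entries

$$P_{12}=\frac{1+k_1^2}{2k_1},\qquad P_{22}=\frac{1+k_2^2+2aP_{12}}{2k_2},\qquad P_{11}=\frac{k_1^2+k_2^2}{2ak_1k_2}+\frac{1+k_1^2}{2k_2}.$$

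The cost $\mathrm{Tr}\,P$ is a combination of $a^{-1}$, $1$ and $a$ with positive coefficients. The continuous-time Q-function matrix of [7, Eq. (14)] has entries $1$, $aP_{11}$, $1+2aP_{12}$, $P_{12}$ and $P_{22}$. Each is affine in $a$ with nonnegative coefficients.

In both evaluation models, the exact values for $a=1+\eta$ are therefore admissible responses for $a=1$, at every stabilizing gain. The optimal gain $[1\ \ \sqrt{1+2a}]$ differs between these plants. Relative errors thus leave a floor that no method can remove.

## 7 Conclusion

For a controllable discrete-time plant with known weights, known error bounds and a stabilizing initial gain, persistent evaluation errors do not prevent exact policy optimization. This holds for absolute errors of any size and relative errors below one, and no destabilizing gain needs to be evaluated. Accuracy is limited by the cost tolerated during exploration: under a large cap $h$, the local minimax excess cost is of order $(\delta/h^2+\eta/h)^2$.

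Our constants come from compactness arguments, and we have not bounded them in terms of the dimensions. It remains open whether the optimal rate can be attained with a number of evaluations and an amount of computation that are polynomial in the problem parameters.
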